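\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Optimal Adaptive Vaccination and a Sharp Dose Threshold Under Independent Exponential Immunization Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many doses of a slow vaccine are needed to stop a susceptible-infected epidemic, and when each dose should be given. Every dose takes effect after its own independent exponential delay, and the planner knows the network and observes the state of every node. We introduce a policy that vaccinates a node when the infection comes within a trigger distance, which is computed by a scalar recursion. On every bounded-degree tree with one source, this policy minimizes the expected cost of doses and infections among all adaptive policies, provided that an infection costs enough to justify vaccinating a directly exposed node. It is asymptotically optimal on locally tree-like networks of bounded degree, where the cost condition can be dropped if the network is cubic or has minimum degree at least four. We deduce a sharp threshold for random graphs with such degrees and a growing, sublinear number of random sources. Above a critical number of doses per source the outbreak is contained with high probability, and below it every policy loses almost the whole network. No plan fixed at time zero succeeds with a bounded number of doses per source. For random regular graphs, the threshold and the optimal trade-off between doses and infections are obtained in closed form.
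\end{abstract}

\section{Introduction}

A vaccine or software patch that acts slowly has to be deployed ahead of the infection. A dose given close to the infection is likely to be overtaken. Doses given far from it are numerous, and most of them turn out to be unnecessary. A planner who watches the outbreak can also hold doses back until earlier ones have succeeded or failed. We determine the best way to make these choices, and the budget that it requires.

\vspace{2pt}
\noindent\textbf{Prior Work and Motivation:} Li, Huang, Lee, and Eun~\cite{Li23} formulated vaccination under an immunization delay for the susceptible-infected (SI) model. They choose $k$ nodes of a tree at time zero, with one random delay shared by all doses. For a single source they prove that the expected number of saved nodes is submodular, which yields a $(1-1/e)$-approximation. A later paper~\cite{Patch25} proposes a way of choosing the nodes to patch on general networks under a patching delay. The guarantee in~\cite{Li23} is relative to the best fixed plan on a tree. It does not tell us what budget stops an epidemic on a network with cycles, where a single breach of the vaccinated barrier can expose everyone.

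Adaptive control has been analyzed in other models. Tennenholtz, Caramanis, and Mannor~\cite{TCM17} consider instantaneous vaccination with a budget per time step, and show by an exchange argument that on trees it suffices to vaccinate neighbors of infected nodes. With a delay, that rule can fail to contain the epidemic at all. Drakopoulos, Ozdaglar, and Tsitsiklis~\cite{DOT14} relate the budget for curing an epidemic to the CutWidth of the network, and Hoffmann and Caramanis~\cite{HC18} show that imperfect observations can raise this budget greatly. Ring vaccination, which treats everyone within a given distance of a case, is classical~\cite{MSK00}, and its radius has been optimized numerically~\cite{KOGG12}. We know of no earlier proof that a ring policy with a delayed vaccine is optimal among all adaptive policies.

\vspace{2pt}
\noindent\textbf{Our Contributions:} We keep the SI dynamics of~\cite{Li23} and the exponential delay law of its experiments, and make two changes. The delays of different doses are independent, as when each machine retries a failed installation on its own. The planner also sees which nodes are infected or immune, and may give a dose at any time. Let $a$ be the mean delay divided by the mean transmission time over an edge, and let one infection cost as much as $\theta$ doses. Our results are the following.

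\begin{itemize}
\item First, we find an exactly optimal adaptive policy for every bounded-degree tree with one source when $\theta\ge 1+a$. The same policy is optimal for every $\theta>0$ if all nodes have at least three children, or all have exactly two (Theorem~\ref{thm:tree}).

\item Second, we extend the policy to arbitrary networks and sources and bound its cost. Under the corresponding conditions, it is asymptotically optimal on bounded-degree networks that are tree-like around the sources (Theorem~\ref{thm:net}).

\item Third, we prove a sharp threshold under a hard dose budget, with no assumption on $\theta$. It holds for random graphs that are cubic or have bounded degrees of at least four, with a growing, sublinear number of random sources. Fixed plans fail at every constant multiple of the threshold (Theorem~\ref{thm:threshold}).

\item Finally, we solve the budgeted problem on random $(b+1)$-regular graphs, $b\ge2$, for random or connected source sets of such sizes (Theorem~\ref{thm:regular}). The critical number of doses per edge leaving the sources is
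\begin{equation*}
\frac{1}{b-1}\left(\min_{r>(b-1)a}\ \frac{r\,b^{r}}{r-(b-1)a}-1\right),
\end{equation*}
and the minimizing integer $r$ is an optimal ring radius.
\end{itemize}

The main step divides the price of each dose among the paths that run through its recipient. For the right division, all these paths agree on when the dose should be given, and the control problem separates into problems on single paths. Measures on the paths of a tree~\cite{Lyons90}, unfolding a graph into a tree of walks~\cite{Weitz06}, and verification by a potential function are established techniques, which we adapt here.

\section{Notation and Problem Formulation}\label{se:model}

Let $G$ be a network with $n$ nodes and maximum degree at most $b+1$, where $b\ge2$. A set $V_0$ of \emph{sources} is infected at time zero. Let $\partial$ be the set of directed edges from $V_0$ to its complement, and let $m=|\partial|$.

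Every directed edge has a Poisson clock of rate $\lambda$, and every node has one of rate $\mu$. All clocks are independent. When the clock of $(u,v)$ rings and $u$ is infected, $v$ becomes infected unless it is immune. A healthy node that receives a dose is \emph{pending}. It becomes immune at the next ring of its own clock, unless it is infected first. Infection and immunity are permanent.

A \emph{policy} gives each node at most one dose, at a stopping time. It may use the network, the whole past of the clocks, and independent randomness. A \emph{fixed plan} is a policy that gives all its doses at time zero. Let $K$ be the total number of doses and $I$ the number of infections outside $V_0$. For a price $\theta>0$ we study
\begin{equation*}
\mathcal{P}_\theta:\qquad \OPT=\inf_{\text{policies}}\Ex[K+\theta I],
\end{equation*}
and we call $K+\theta I$ the \emph{cost}. The solution will also settle the problem with a hard budget on $K$.

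Put $a=\lambda/\mu$, $\pi_0=1$, and, for $j\geq 1$,
\begin{equation*}
q_j=\frac{a}{a+j},\qquad \pi_j=q_1q_2\cdots q_j .
\end{equation*}
If $j$ pending nodes lie in a row ahead of the infection, it advances one step before any of them is immune with probability $q_j$. It infects all of them with probability $\pi_j$. Note that
\begin{equation}\label{eq:pi}
a(\pi_{j-1}-\pi_j)=j\pi_j .
\end{equation}

We use one monotonicity property. Fix the clocks and the dose times, and call the first ring of a node's clock after its dose its deadline. A node is infected if and only if some path from $V_0$ to it has successive edge rings that reach each node before its deadline. Hence deleting edges or adding doses can only shrink the infected set.

The parameters $\lambda,\mu,b,\theta$ are fixed as $n\to\infty$, and \emph{w.h.p.} means with probability tending to one. Table~\ref{tab:notation} lists the main symbols.

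\begin{table}[t]
\renewcommand{\arraystretch}{1.1}
\caption{Notations}\label{tab:notation}
\centering
\begin{tabular}{|c|l|}
\hline
$a$ & Relative mean delay $\lambda/\mu$\\ \hline
$\theta$ & Price of an infection, in doses\\ \hline
$K,\ I$ & Numbers of doses and of new infections\\ \hline
$m$ & Number of edges leaving the sources\\ \hline
$\pi_j$ & Probability of crossing $j$ pending nodes\\ \hline
$x,\ \rho$ & Risk index and trigger distance\\ \hline
$f(T)$ & Cost bound for the trigger policy on a tree $T$\\ \hline
\end{tabular}
\end{table}

\section{Main Results}\label{se:main}

In this section $T$ is a finite or infinite rooted tree with at most $b$ children per node, whose root is joined to one source. We write $|v|$ for the generation of $v$, the root being in generation~$1$. A tree network with one source, or with a connected set of sources, is a union of $m$ such trees, and the results apply to each of them. We first define the policy, then prove that it is optimal, and then evaluate it on regular trees.

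\subsection{Trigger Policy}

For $x\ge0$ and $j\ge1$, let $\Gamma_j(x)=1/\pi_{j-1}+q_jx$, and define
\begin{equation*}
\Gamma(x)=\min_{j\ge1}\Gamma_j(x),\quad J(x)=\max\{j\ge1:\pi_jx\ge j-1\}.
\end{equation*}
For $j\geq2$ we have $\Gamma_j(x)-\Gamma_{j-1}(x)=(j-1-\pi_jx)/(a\pi_{j-2})$, and the numerator increases with $j$. The minimum is therefore attained at $J(x)$. The function $\Gamma$ is nondecreasing, concave, and at least $1$, and $J$ is nondecreasing.

The \emph{risk index} and the \emph{trigger distance} of a node are
\begin{equation}\label{eq:x}
x(v)=\theta+\sum_{u\text{ child of }v}\Gamma(x(u)),\qquad \rho(v)=J(x(v)).
\end{equation}
On a finite tree they are found in one pass from the leaves. In general, $x$ is the increasing limit obtained by iterating \eqref{eq:x} from zero. To see that the limit is finite, take an integer $r>(b-1)a$. Then $bq_r<1$, and since $\Gamma\le\Gamma_r$, all iterates are at most $\bar x=(\theta+b/\pi_{r-1})/(1-bq_r)$. In particular, $\rho$ is bounded.

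If $u$ is a child of $v$ and $\rho(u)=j\ge2$, then $\pi_{j-1}x(v)\ge 1+\pi_jx(u)\ge j$. Hence
\begin{equation}\label{eq:lip}
\rho(u)\le\rho(v)+1 .
\end{equation}

The \emph{trigger policy} doses $v$ as soon as an infected ancestor (possibly the source) is within distance $\rho(v)$ and no node between them is immune. At time zero it doses $S=\{v:|v|\le\rho(v)\}$, which by \eqref{eq:lip} is a finite subtree containing the root. Let $S'$ be the set of nodes outside $S$ whose parent is in $S$, and put
\begin{equation}\label{eq:f}
f(T)=\sum_{v\in S}\bigl(1+\theta\pi_{|v|}\bigr)+\sum_{v\in S'}\pi_{|v|-1}\Gamma(x(v)).
\end{equation}
Then $1\le f(T)\le C$ for a constant $C=C(a,b,\theta)$.

\subsection{Optimality on Trees}

\begin{theorem}\label{thm:tree}
The trigger policy has expected cost at most $f(T)$. Moreover, $\OPT(T)=f(T)$, so that the policy is optimal, under any one of the following conditions:
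\begin{itemize}
\item[(i)] $\theta\ge1+a$;
\item[(ii)] every node has exactly two children;
\item[(iii)] every node has at least three children.
\end{itemize}
\end{theorem}

Condition (i) reads $1+\theta q_1\le\theta$. It says that a dose for a directly exposed node pays for itself, and the tree with one node shows that it cannot be weakened for general trees.

\begin{proof}
\textbf{Part I (Splitting the cost among rays).} A \emph{ray} is a maximal downward path from the root. Choose a random ray by moving from $v$ to its child $u$ with probability $\Gamma(x(u))/(x(v)-\theta)$. Let $\nu$ be its law, and let $w(v)$ be the reciprocal of the probability that it contains $v$. Along a ray, $w$ is nondecreasing and grows by a factor of at most $\bar x$ per step.

Charge a ray $w(v)$ for a dose, and $\theta w(v)$ for an infection, at each of its nodes $v$. Then $K+\theta I$ is the $\nu$-average of these ray costs. We analyze a fixed ray under an arbitrary policy for the whole tree. Doses given to infected nodes are ignored.

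\vspace{2pt}
\noindent\textbf{Part II (A potential on one ray).} Consider a time at which no node of the ray is immune. Let $v_1,v_2,\dots$ be its healthy nodes in order, and call $j$ the \emph{level} of $v_j$. Write $w_j,x_j,\rho_j$ for the values at $v_j$. Put $Y_j=w_j\Gamma(x_j)$, with $Y_j=0$ beyond the end of a finite ray. The choice of $\nu$ gives $w_jx_j=\theta w_j+Y_{j+1}$. Therefore
\begin{equation}\label{eq:Y}
\pi_{i-1}Y_j=w_j(1+\theta\pi_i)+\pi_iY_{j+1}\quad\text{if }\rho_j=i .
\end{equation}
By \eqref{eq:lip}, the levels $j$ with $j\le\rho_j$ form an interval $[R]=\{1,\dots,R\}$. Let $A$ be the set of levels of the pending nodes, and define
\begin{align*}
\Phi&=\sum_{j\le R}w_j(1+\theta\pi_j)+\pi_RY_{R+1},\\
U(A)&=\Phi-\sum_{j\in A}w_j,\qquad B_h=\theta\sum_{j<h}w_j\pi_j,\\
\psi(A)&=\sum_{h\in A}\bigl(U(A)-B_h\bigr),\qquad \psi_s=\psi([s]).
\end{align*}
If no healthy node remains, then $R=0$ and $\Phi=0$. Let $\Phi_0$ be the value of $\Phi$ at time zero. By \eqref{eq:f}, its $\nu$-average is $f(T)$.

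Our potential is $U(A)$ until some node of the ray becomes immune. If this happens at level $h$, the potential jumps to $B_h$. The expected remaining ray cost is then at least $B_h$, because monotonicity shows that $v_j$ with $j<h$ is infected with probability at least $\pi_j$.

Let $R'$ and $\Phi'$ be the values after $v_1$ is infected. Then $R'\ge R-1$, and $\rho_{j+1}=j$ for $R\le j\le R'$. Applying \eqref{eq:Y} to these nodes and telescoping, we obtain
\begin{equation*}
\Phi'=\sum_{j=2}^{R}w_j(1+\theta\pi_{j-1})+\pi_{R-1}Y_{R+1}.
\end{equation*}
With \eqref{eq:pi}, this gives
\begin{align}
&a\bigl((1+\theta)w_1+\Phi'-\Phi\bigr)\nonumber\\
&\qquad=\theta\sum_{j\le R}jw_j\pi_j+R\pi_RY_{R+1}=\psi_R .\label{eq:balance}
\end{align}

Now follow the sum of the potential and the ray cost paid so far. A dose leaves it unchanged. At rate $\lambda$, the node $v_1$ is infected and the sum changes by $\theta w_1+\Phi'-\Phi+w_1\ind\{1\in A\}$. At rate $\mu$ for each $h\in A$, it changes by $B_h-U(A)$. By \eqref{eq:balance}, its drift is $\mu F$, where
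\begin{equation}\label{eq:F}
F=\psi_R-\psi(A)-aw_1\ind\{1\notin A\}.
\end{equation}

Fix $L$. Let $\sigma$ be the first time at which a node of the ray is immune, or all its nodes in the first $L$ generations are infected. Under the trigger policy we have $A=[R]$ before $\sigma$, so $F=0$ and the potential is bounded and nonnegative. After an immunization at level $h$, this policy gives no further dose on the ray, and its expected remaining cost is $B_h$. Its expected ray cost in the first $L$ generations is thus at most $\Phi_0$. Averaging over rays and letting $L\to\infty$ proves the first claim.

For the lower bound, take any policy of finite expected cost. Almost every ray then has finite expected cost. On such a ray, at most $L+1$ clock rings change the sum by time $\sigma$, and each change is bounded by a constant plus the ray cost. Here $B_h$ is bounded in $h$ because $\pi_j$ decays faster than exponentially. We may therefore take expectations at $\sigma$.

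Let $v^L$ be the node of the ray in generation $L$, if there is one. When it is infected, the potential is at most $\Phi\le C'w(v^L)$, where $C'=C'(a,b,\theta)$. Hence
\begin{align*}
\Ex[\text{ray cost}]\ge{}&\Phi_0+\mu\,\Ex\int_0^\sigma F\,dt\\
&-C'w(v^L)\pr\{v^L\text{ is infected}\}.
\end{align*}
The last term averages to $C'$ times the expected number of infections in generation $L$. This tends to zero, since $\Ex[I]<\infty$. It remains to show that, for every $L$,
\begin{equation}\label{eq:goal}
\int\Ex\Bigl[\int_0^\sigma F\,dt\Bigr]d\nu\ge0 .
\end{equation}

\vspace{2pt}
\noindent\textbf{Part III ($[R]$ maximizes $\psi$).} Let
\begin{equation*}
\Delta_s=\psi_s-\psi_{s-1}=U([s])-B_s-(s-1)w_s .
\end{equation*}
Since $\rho_R\ge R$, we have $\Delta_R=w_R(\pi_Rx_R-R+1)\ge0$. If $v_{R+1}$ exists, then $\Gamma\le\Gamma_{R+1}$ and $\rho_{R+1}\le R$ give
\begin{align*}
\Delta_{R+1}&=\pi_RY_{R+1}-(R+1)w_{R+1}\\
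&\le w_{R+1}(\pi_{R+1}x_{R+1}-R)<0 .
\end{align*}
In addition,
\begin{equation*}
\Delta_s-\Delta_{s+1}\ge(s+1)w_{s+1}-(s-1)w_s\ge2w_{s+1}.
\end{equation*}
It follows that $\psi_R\ge\psi_s$ for all $s$, and that
\begin{equation}\label{eq:size}
\psi_R-\psi_s\ge2(R-1-s)w_2\quad\text{for }0\le s\le R-2 .
\end{equation}

From now on let $s=|A|$ and $\delta_j=w_{j+1}-w_j\geq0$. Let $H$ be the set of levels $j\notin A$ that are smaller than some element of $A$. Summation by parts gives
\begin{equation*}
\sum_{j\in A}w_j-\sum_{j\le s}w_j=\sum_{j}\delta_j\bigl(|A\cap(j,\infty)|-(s-j)_+\bigr).
\end{equation*}
Every coefficient on the right is nonnegative. For $j\in H$ it is at least $1$, since then $|A\cap(j,\infty)|\ge\max\{1,s-j+1\}$. Thus
\begin{equation}\label{eq:holes}
\psi_s-\psi(A)\ge s\sum_{j\in H}\delta_j+\Bigl(\sum_{h\in A}B_h-\sum_{h\le s}B_h\Bigr),
\end{equation}
and both terms are nonnegative. In particular, $F\ge0$ whenever $1\in A$.

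\vspace{2pt}
\noindent\textbf{Part IV (Leaving an exposed node undosed).} We treat the states with $1\notin A$ under each of the three conditions.

\vspace{2pt}
\noindent(i) Here $\theta\pi_1\ge a$. If $s\ge1$, the second term of \eqref{eq:holes} is at least $B_{s+1}-B_1\ge\theta\pi_1w_1$. If $s=0$, then $\psi_R\ge\psi_1=\Phi-w_1\ge\theta\pi_1w_1$. In both cases $F\ge0$, and \eqref{eq:goal} follows.

\vspace{2pt}
\noindent(ii) By symmetry, $w$ doubles at each step and $\Phi'=2\Phi$. If $s\ge a$, then \eqref{eq:holes} gives $\psi_R-\psi(A)\ge s\delta_1\ge aw_1$. If $s<a$, then $\psi(A)\le s\Phi\le a\Phi$, while \eqref{eq:balance} gives $\psi_R\ge a\Phi+aw_1$. Again $F\ge0$.

\vspace{2pt}
\noindent(iii) Now $F$ may be negative on some rays, and we show that the other rays make up for it. Let $x_0=\inf_vx(v)$. By \eqref{eq:x}, $x_0\ge3\Gamma(x_0)>3q_{J(x_0)}x_0$. Hence $R\ge J(x_0)>2a$. We claim that
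\begin{equation}\label{eq:claim}
\psi_R-\psi_s\ge(a-s)\delta_1/2 .
\end{equation}
This is clear if $s\ge a$. If $s<a$ and $R\ge2$, it follows from \eqref{eq:size}, because $R-1\ge R/2>a$. If $s<a$ and $R=1$, then $a<1/2$ and $s=0$, and $\psi_1\ge\pi_1Y_2\ge\pi_1w_2\ge aw_2/2$.

If $1\notin A$, then either $s=0$ or $1\in H$. Combining \eqref{eq:F}, \eqref{eq:holes}, and \eqref{eq:claim}, we thus have in every state
\begin{equation}\label{eq:transfer}
\mu F\ge\lambda\Bigl(\frac{\delta_1}{2}-w_1\Bigr)\ind\{1\notin A\}+\mu s\sum_{j\in H}\frac{\delta_j}{2}.
\end{equation}

Call a node \emph{missed} if it is infected without having been dosed. For $v$ on the ray, let $\delta(v)$ be the increase of $w$ from $v$ to the next node of the ray. Before $\sigma$, the node $v_1$ is missed at rate $\lambda\ind\{1\notin A\}$. A node in the first $L$ generations can be missed after $\sigma$ only if $\sigma$ is an immunization time and the level of the node belongs to $H$ just before $\sigma$. Immunizations occur at rate $\mu s$. Therefore the $\delta$-terms of \eqref{eq:transfer} have expected integral at least $\frac12\sum_v\delta(v)\pr\{v\text{ is missed}\}$, where $v$ runs over the first $L$ nodes of the ray. Likewise, $\lambda w_1\ind\{1\notin A\}$ has expected integral at most $\sum_vw(v)\pr\{v\text{ is missed}\}$. Hence
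\begin{equation*}
\mu\,\Ex\int_0^\sigma F\,dt\ge\sum_{v}\Bigl(\frac{\delta(v)}2-w(v)\Bigr)\pr\{v\text{ is missed}\}.
\end{equation*}
Suppose that $v$ has $k$ children. Over the rays through $v$, the $\nu$-integral of $w(v)$ is $1$ and that of $\delta(v)$ is $k-1$. Since $(k-1)/2\ge1$ for $k\ge3$, we obtain \eqref{eq:goal}.
\end{proof}

\subsection{Regular Trees}

The \emph{ring policy of radius $r$} uses the trigger distance $r$ at every node. Consider the infinite $b$-ary tree, and put $z=(b-1)a$. A node in generation $y\le r$ is dosed at once and is infected with probability $\pi_y$. A node in generation $y>r$ is dosed with probability $q_r^{y-r}$ and is infected with probability $q_r^{y-r}\pi_r$. The expected numbers of doses and infections are thus finite exactly when $bq_r<1$, that is, when $r>z$. They are then
\begin{align}
D_r&=\frac{1}{b-1}\Bigl(\frac{r\,b^r}{r-z}-1\Bigr),\label{eq:D}\\
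N_r&=\sum_{y=1}^rb^{y-1}\pi_y+\frac{a\,b^r\pi_r}{r-z}.\label{eq:N}
\end{align}
The infection probabilities show that $N_r$ is strictly decreasing. Let $r^\star$ be the largest minimizer of $D_r$. Since $D_{r+1}>D_r$ when $r-z\ge1$, we have $r^\star\in\{\lfloor z\rfloor+1,\lfloor z\rfloor+2\}$.

\begin{corollary}\label{cor:ring}
On the infinite $b$-ary tree with $b\geq2$, for every $\theta>0$,
\begin{equation*}
\OPT=\min_{r>z}\,(D_r+\theta N_r).
\end{equation*}
For each $r\ge r^\star$ there is a price $\theta_r>0$ at which the radii $r$ and $r+1$ are both optimal.
\end{corollary}

\begin{proof}
The index $x$ is the same at all nodes, so the optimal policy of Theorem~\ref{thm:tree} is a ring policy. This proves the formula. By \eqref{eq:x},
\begin{equation*}
x=\min_{r>z}\frac{\theta+b/\pi_{r-1}}{1-bq_r},
\end{equation*}
which is continuous, nondecreasing, and unbounded in $\theta$. The radius $J(x)$ therefore increases to infinity in unit steps. Its value for all small $\theta$ minimizes $D_r$, and minimizes $N_r$ among those minimizers, so it is $r^\star$. At each step, both radii are optimal by continuity.
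\end{proof}

\section{General Networks and Multiple Sources}\label{se:net}

We now allow cycles and any set of sources. A walk is \emph{non-backtracking} if it never reverses its last edge. For a directed edge $e$, let $T_e$ be the tree of non-backtracking walks that start with $e$, and let $T_e^L$ consist of its first $L$ generations. The risk index of a walk depends only on its last edge. Thus \eqref{eq:x} becomes
\begin{equation}\label{eq:msg}
x(u,v)=\theta+\sum_{v'\sim v,\ v'\ne u}\Gamma(x(v,v')).
\end{equation}
Algorithm~\ref{algo} states the resulting policy. Its trigger distances do not depend on the sources.

Iterating \eqref{eq:msg} from zero converges geometrically. Indeed, if an iterate is at least $(1-\epsilon)x$, then concavity makes the next one at least $(1-\epsilon)x+\epsilon\theta$. The relative error thus shrinks by the factor $1-\theta/\bar x$ at each iteration.

\begin{algorithm}[t]
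\small
\SetKwInOut{Input}{Input}
\Input{$G$, $a$, $\theta$}
Let $x$ be the least nonnegative solution of \eqref{eq:msg}\\
$\rho(e)\leftarrow J(x(e))$ for every directed edge $e$\\
\For{time zero and every infection time}{
Dose each undosed node $v$ that ends a simple path $u_0,\dots,u_j=v$ with $1\le j\le\rho(u_{j-1},u_j)$, where $u_0$ is infected and $u_1,\dots,u_j$ are neither infected nor immune
}
\caption{Trigger Policy}\label{algo}
\end{algorithm}

\subsection{An Upper Bound for Every Network}

A \emph{source path} is a simple path that starts with an edge of $\partial$ and does not return to $V_0$. For a source path $\gamma$, run the epidemic and the dosing rule of Algorithm~\ref{algo} on $\gamma$ alone, with the same clocks and trigger distances as in $G$. Let $K_\gamma$ and $I_\gamma$ indicate that the last node of $\gamma$ is dosed, or infected, in this run.

\begin{lemma}\label{lem:path}
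For any trigger distances $\rho\ge1$, we have $K\le\sum_\gamma K_\gamma$ and $I\le\sum_\gamma I_\gamma$.
\end{lemma}

\begin{proof}
Suppose that $v$ is dosed in $G$ at time $t$ through a path $u_0,\dots,u_j$. Let $\gamma$ be the chain of transmissions that infected $u_0$, followed by $u_1,\dots,u_j$. This is a source path, and none of its nodes is immune in $G$ at time $t$.

We claim that, up to time $t$, the two runs have the same infected nodes on $\gamma$, and the run on $\gamma$ has no immune node. We use induction over the clock rings. While the claim holds, a path that triggers a dose on $\gamma$ also triggers it in $G$. An immunization on $\gamma$ would therefore make the same node immune in $G$, which is impossible. Next, each transmission of the chain occurs in both runs at the first ring of its edge after the preceding node is infected. Finally, $(u_0,u_1)$ does not ring between the infection of $u_0$ and time $t$, since $u_1$ is still healthy in $G$. This proves the claim, and so $K_\gamma=1$.

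If $v$ is infected in $G$, the same argument applied to its transmission chain $\gamma$ gives $I_\gamma=1$.
\end{proof}

On a tree, the fate of a node under the dosing rule depends only on the clocks along its ancestral path. Hence $(K_\gamma,I_\gamma)$ has the same law as the corresponding pair for the node $\gamma$ of $T_e$, where $e$ is the first edge of $\gamma$. For example, the ring policy of radius $r>z$ has $\Ex[K]\le mD_r$ and $\Ex[I]\le mN_r$ on \emph{every} network of maximum degree at most $b+1$.

\subsection{Locally Tree-Like Networks}

Call $\partial'\subseteq\partial$ \emph{$L$-clean} if the non-backtracking walks of lengths $1,\dots,L$ that start with an edge of $\partial'$ all end at distinct nodes outside $V_0$. The trees $T_e^L$, $e\in\partial'$, are then disjoint subtrees of $G$. A sequence of instances is \emph{locally tree-like} if, for each $L$, there is an $L$-clean set of size $(1-o(1))m$. Put $f_G=\sum_{e\in\partial}f(T_e)$.

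\begin{theorem}\label{thm:net}
On every network, Algorithm~\ref{algo} has expected cost at most $f_G$. Consider a locally tree-like sequence with bounded degrees. Suppose that $\theta\ge1+a$, or all degrees equal three, or all degrees are at least four. Then $\OPT=(1-o(1))f_G$.

If also $m\to\infty$, then for each $\epsilon>0$, every policy costs at least $(1-\epsilon)f_G$ w.h.p., and Algorithm~\ref{algo} costs at most $(1+\epsilon)f_G$ w.h.p.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:path} and the first claim of Theorem~\ref{thm:tree}.

\vspace{2pt}
\noindent\textbf{Part I (Truncation).} On the finite tree $T_e^L$ there are finitely many states, and all transitions are irreversible. Backward induction gives an optimal policy and the optimal remaining cost $W$ of each state. Under this policy, some generation $\ell\le L$ has at most $\OPT(T_e^L)/(\theta L)$ expected infections.

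On $T_e$, use its dose times in the first $\ell$ generations. Whenever a node of generation $\ell$ is infected, start the trigger policy below it, at an expected cost of at most $bC$. By Theorem~\ref{thm:tree}, $\OPT(T_e)=f(T_e)$, and therefore
\begin{equation}\label{eq:trunc}
\OPT(T_e^L)\le f(T_e)\le\Bigl(1+\frac{bC}{\theta L}\Bigr)\OPT(T_e^L).
\end{equation}

\vspace{2pt}
\noindent\textbf{Part II (Localization).} Fix a policy on $G$ and an $L$-clean set $\partial'$. For $e\in\partial'$, run the epidemic on $T_e^L$ alone, with the clocks and dose times from $G$. By monotonicity and disjointness, the cost on $G$ is at least the sum of the costs of these runs.

In one such run, follow the cost paid so far plus $W$. By the optimality equations, a dose cannot decrease this sum, and its drift under the clocks is nonnegative. Also, $W$ is eventually zero. The final cost is thus at least $\OPT(T_e^L)+M_e$, where $M_e$ is the sum of the jumps caused by clock rings minus its compensator.

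Each run has boundedly many such jumps, each of bounded size. So $M_e$ has mean zero and bounded variance. Different trees use different clocks, which makes these martingales orthogonal, however the policy couples the trees. Consequently,
\begin{equation*}
K+\theta I\ge\sum_{e\in\partial'}\OPT(T_e^L)+M,
\end{equation*}
where $\Ex[M]=0$ and $\Ex[M^2]\le C_Lm$, with $C_L$ independent of the policy. Since $1\le f(T_e)\le C$, both lower bounds follow from \eqref{eq:trunc} and Chebyshev's inequality, on taking $L$ large.

Finally, let $X$ be the cost of Algorithm~\ref{algo} divided by $f_G$. Since $\Ex[X]\le1$, we have $\Ex(X-1)_+\le\Ex(1-X)_+$. The right side tends to zero by the lower bound just proved.
\end{proof}

\subsection{A Sharp Threshold on Random Networks}

Let $G$ be uniform among the simple graphs with a given degree sequence. Assume that the degrees are bounded and at least three, and that the fraction of nodes of degree $k$ tends to $p_k$. Let $\mathcal{T}$ be the Galton--Watson tree in which a node has $k-1$ children with probability proportional to $kp_k$. We use two standard facts.

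\begin{itemize}
\item[(F1)] For each fixed radius, all but $o(n)$ nodes have a tree as their neighborhood w.h.p., and the empirical law of these neighborhoods converges in probability. In the limit, a node has degree $k$ with probability $p_k$, and its $k$ branches are independent copies of $\mathcal T$~\cite[Ch.~4]{vdH24}.
\item[(F2)] There is an $\eta>0$ such that, w.h.p., at least $\eta\min\{|X|,n-|X|\}$ edges leave every node set $X$~\cite{Bol88,BKW14}.
\end{itemize}

Write $f_\theta$ for \eqref{eq:f} at price $\theta$. Under the degree conditions of the next theorem, $f_\theta(\mathcal T)$ is an optimal cost and is therefore nondecreasing in $\theta$. We can then define
\begin{equation*}
c^\star=\lim_{\theta\downarrow0}\Ex[f_\theta(\mathcal T)]\in[1,\infty).
\end{equation*}

\begin{theorem}\label{thm:threshold}
Let $G$ be as above, with all degrees equal to three or all degrees at least four. Let $V_0$ be a uniformly random set of a given size, with $|V_0|\to\infty$ and $|V_0|=o(n)$. Impose the hard budget $K\le cm$, where $c>0$ is a constant.
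\begin{itemize}
\item[(a)] If $c>c^\star$, then Algorithm~\ref{algo} with a small enough $\theta$, stopped when the budget runs out, has $I=O(m)$ w.h.p.
\item[(b)] If $c<c^\star$, then every policy has $I=n-O(m)$ w.h.p.
\item[(c)] For every $c$, every fixed plan has $I=n-O(m)$ w.h.p.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $L$. By (F1) and $|V_0|=o(n)$, all but a vanishing fraction of the sources have no cycle and no other source within distance $2L$. Their edges form an $L$-clean set. Since $|V_0|\to\infty$, the empirical law of $T_e^L$ over $e\in\partial$ tends to the law of the first $L$ generations of $\mathcal T$. By \eqref{eq:trunc}, $f_G/m\to\Ex[f_\theta(\mathcal T)]$ in probability. We apply Theorem~\ref{thm:net} conditionally on $G$ and $V_0$.

\vspace{2pt}
\noindent(a) Choose $\theta$ with $\Ex[f_\theta(\mathcal T)]<c$. Then $K+\theta I<cm$ w.h.p. The budget is not exceeded, and $I\le cm/\theta$.

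\vspace{2pt}
\noindent(b) Let $X$ be the final infected set. Every neighbor of $X$ outside $X$ is immune, so at most $(b+1)cm$ edges leave $X$. Put $c_1=(b+1)c/\eta$. By (F2), w.h.p.,
\begin{equation}\label{eq:dich}
|X|\le c_1m\quad\text{or}\quad n-|X|\le c_1m .
\end{equation}
Fix $c'\in(c,c^\star)$. For every $\theta>0$, we have $K+\theta I\ge c'm$ w.h.p., and hence $I\ge(c'-c)m/\theta$. A small $\theta$ excludes the first case of \eqref{eq:dich}. Since $|V_0|\le m/\eta$, the second case gives the claim.

\vspace{2pt}
\noindent(c) Choose $h\geq1$ with $2^h\ge4c$, and let $L>h$. For large $n$, at least $m/3$ of the clean trees $T_e^L$ receive at most $2c$ doses each. In each of these, fix a complete binary subtree with $L$ generations. The doses below its first $h$ generations can protect at most a fraction $2c\,2^{-h}\le1/2$ of its leaves.

Consider the event that, during $[0,1]$, the edges of its first $h$ generations ring in order from the top and no clock of their nodes rings. It has probability $p>0$, which does not depend on $L$, and it causes at least $2^{L-2}$ infections. These events are independent across the trees. Thus $I\ge p\,2^{L-2}m/4$ w.h.p., and a large $L$ excludes the first case of \eqref{eq:dich}.
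\end{proof}

\subsection{Random Regular Networks}

On regular networks we can determine the least number of infections for each budget. We can also allow any connected set of sources, such as an outbreak that has grown from one node before the vaccine arrives.

By Corollary~\ref{cor:ring}, $D_{r+1}-D_r=\theta_r(N_r-N_{r+1})>0$ for $r\ge r^\star$. Let $\Psi$ be the piecewise linear function through the points $(D_r,N_r)$, $r\ge r^\star$.

\begin{theorem}\label{thm:regular}
Let $G$ be a uniformly random $(b+1)$-regular graph, $b\ge2$. Let $|V_0|\to\infty$ and $|V_0|=o(n)$, where $V_0$ is either uniformly random or an arbitrary connected set. Then (a)--(c) of Theorem~\ref{thm:threshold} hold with $c^\star=D_{r^\star}$, and the policy in (a) is the ring policy of radius $r^\star$.

Moreover, let $c>c^\star$ and $\epsilon>0$. Every policy with $K\le cm$ has $I\ge(\Psi(c)-\epsilon)m$ w.h.p., and some policy with $K\le cm$ has $I\le(\Psi(c)+\epsilon)m$ w.h.p.
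\end{theorem}

\begin{proof}
We first show that connected sources give locally tree-like instances. For each $\epsilon'>0$ there is an $\eta'>0$ such that, w.h.p., every set $Z$ of at most $\eta'n$ nodes spans at most $(1+\epsilon')|Z|$ edges~\cite[Sec.~4.6]{HLW06}. Let $Z$ be the set of nodes within distance $L$ of $V_0$. By (F2), $m=\Theta(|V_0|)$, so $|Z|=O(m)=o(n)$. Extend a spanning tree of $V_0$ to one of $Z$. Only $o(m)$ edges within $Z$ are left out. The edges of $\partial$ at distance more than $L$ from all of them form an $L$-clean set of size $(1-o(1))m$.

Every $T_e$ is the $b$-ary tree, so $f_G=m\min_r(D_r+\theta N_r)$. The proof of Theorem~\ref{thm:threshold} now applies to both kinds of source set, and Corollary~\ref{cor:ring} and its proof identify $c^\star$ and the policy.

Choose $r\ge r^\star$ with $D_r<c\le D_{r+1}$. At the price $\theta_r$ we have $f_G=m(c+\theta_r\Psi(c))$. The lower bound on $I$ follows from Theorem~\ref{thm:net} and $K\le cm$.

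For the upper bound, choose $p\in(0,1)$ such that $c'=(1-p)D_r+pD_{r+1}$ satisfies $c'<c$ and $\Psi(c')<\Psi(c)+\epsilon$. Set $\rho=r+1$ on the trees $T_e^L$ of a fraction $p$ of the clean edges, and $\rho=r$ elsewhere. We bound the two sums in Lemma~\ref{lem:path}.

The paths of length at most $L$ contribute means of at most $(c'+o(1))m$ and $(\Psi(c')+o(1))m$. Each of these paths shares clocks with boundedly many others, so both variances are $O(m)$ for fixed $L$.

On a path of length $y>L>r+1$, the last node is dosed or infected only if the infection makes $y-r-1$ steps before any node of the path is immune. At each of these steps, at least $r$ nodes are pending. The long paths thus contribute at most $m\sum_{y>L}b^{y-1}q_r^{y-r-1}$ to each mean, and this series converges because $bq_r<1$.

Letting $L\to\infty$ slowly with $n$, we obtain $K\le cm$ and $I\le(\Psi(c)+\epsilon)m$ w.h.p. Stopping when the budget runs out makes the budget hard.
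\end{proof}

\section{Numerical Values}

Table~\ref{tab:values} evaluates the threshold of Theorem~\ref{thm:regular} from \eqref{eq:D}. Consider a random cubic network in which the mean delay equals the mean transmission time. The best ring then has radius two, and the threshold is $7$ doses per exposed edge, or $21$ per isolated source. With slightly more than this, \eqref{eq:N} gives about $4.5$ further infections per source. With slightly less, almost all of the network is infected under every policy.

\begin{table}[t]
\renewcommand{\arraystretch}{1.1}
\caption{Optimal Radius and Critical Doses per Exposed Edge}\label{tab:values}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Degree $3$} & \multicolumn{2}{c|}{Degree $4$}\\ \hline
$a$ & $r^\star$ & $c^\star$ & $r^\star$ & $c^\star$\\ \hline
$1/2$ & $1$ & $3$ & $2$ & $8.5$\\ \hline
$1$ & $2$ & $7$ & $3$ & $40$\\ \hline
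$2$ & $3$ & $23$ & $5$ & $607$\\ \hline
$5$ & $6$ & $383$ & $11$ & $974{,}308$\\ \hline
\end{tabular}
\end{table}

As $a\to0$, the threshold tends to one dose per exposed edge. As $a\to\infty$ with $b$ fixed, \eqref{eq:D} gives
\begin{equation*}
r^\star=(b-1)a+O(1),\qquad c^\star=\Theta\bigl(a\,b^{(b-1)a}\bigr).
\end{equation*}
The best radius thus grows linearly with the mean delay, while the necessary budget grows exponentially.

\section{Conclusion}

For independent exponential delays and observed node states, one risk index per directed edge determines when each dose should be given. Under the stated price or degree conditions, the resulting policy is exactly optimal on trees and asymptotically optimal on locally tree-like networks. On the random networks of Theorems~\ref{thm:threshold} and~\ref{thm:regular}, it attains a sharp containment threshold that fixed plans miss by an unbounded factor. Our results do not cover a delay shared by all doses or other delay laws, and for networks with many short cycles they give only an upper bound. The threshold for networks that mix degree three with higher degrees also remains open.

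\begin{thebibliography}{13}

\bibitem{Li23}
S.~Li, X.~Huang, C.-H. Lee, and D.~Y. Eun, ``Controlling epidemic spread under immunization delay constraints,'' arXiv:2307.06889, 2023.

\bibitem{Patch25}
``Effective delayed patching for transient malware control on networks,'' arXiv:2510.27137, 2025.

\bibitem{TCM17}
G.~Tennenholtz, C.~Caramanis, and S.~Mannor, ``The stochastic firefighter problem,'' arXiv:1711.08237, 2017.

\bibitem{DOT14}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis, ``An efficient curing policy for epidemics on graphs,'' arXiv:1407.2241, 2014.

\bibitem{HC18}
J.~Hoffmann and C.~Caramanis, ``The cost of uncertainty in curing epidemics,'' arXiv:1711.00167, 2017.

\bibitem{MSK00}
J.~M\"uller, B.~Sch\"onfisch, and M.~Kirkilionis, ``Ring vaccination,'' \emph{J. Math. Biol.}, vol.~41, pp. 143--171, 2000.

\bibitem{KOGG12}
A.~Kleczkowski, K.~Ole\'s, E.~Gudowska-Nowak, and C.~A. Gilligan, ``Searching for the most cost-effective strategy for controlling epidemics spreading on regular and small-world networks,'' \emph{J. R. Soc. Interface}, vol.~9, no.~66, pp. 158--169, 2012.

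\bibitem{Lyons90}
R.~Lyons, ``Random walks and percolation on trees,'' \emph{Ann. Probab.}, vol.~18, no.~3, pp. 931--958, 1990.

\bibitem{Weitz06}
D.~Weitz, ``Counting independent sets up to the tree threshold,'' in \emph{ACM STOC}, 2006, pp. 140--149.

\bibitem{vdH24}
R.~van~der Hofstad, \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press, 2024.

\bibitem{Bol88}
B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, no.~3, pp. 241--244, 1988.

\bibitem{BKW14}
I.~Benjamini, G.~Kozma, and N.~Wormald, ``The mixing time of the giant component of a random graph,'' \emph{Random Struct. Algorithms}, vol.~45, no.~3, pp. 383--407, 2014.

\bibitem{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, no.~4, pp. 439--561, 2006.

\end{thebibliography}

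\end{document}
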